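# The Price of Convex Penalties in Group Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concave group penalties can select the right groups without an irrepresentable condition. We ask whether some convex penalty, possibly nonseparable and tailored to the design, can do the same and still predict well. We consider penalized least squares with Gaussian errors. Guarantees are required to hold uniformly over all signals with at most $s$ nonzero groups, each of them sufficiently large. Take any design with $n$ observations, sparse eigenvalues bounded below and $J\ge Kn$ groups. Every convex penalty that avoids false groups then has bias at least $c\sigma\exp(cs/\sqrt n)$ at some large signal with one nonzero group, where $K$ and $c$ depend only on the eigenvalue bound. For seminorm penalties, an exponential lower bound on the prediction error persists under any data-driven choice of the penalty level. The group MCP has the oracle property on the same designs. For standard Gaussian designs with $J\ge n^{1+\kappa}$, group size at most $\log J$ and $n\ge Cs\log J$, every fixed convex penalty with the usual prediction rate selects at least $cs^2\log J/n-1$ false groups in the worst case. The group LASSO attains this order.

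## 1. Introduction

Suppose the predictors in a regression problem fall into $J$ disjoint groups, so that

$$
y=\sum_{j=1}^J X_j\beta_j+\varepsilon=\mu+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n). \tag{1.1}
$$

Here $X_j$ is an $n\times d_j$ matrix of full column rank, $X=(X_1,\dots,X_J)$ and $p=\sum_jd_j$. We study estimators $\hat\beta$ that minimize

$$
\tfrac12\|y-X\beta\|^2+q(\beta), \tag{1.2}
$$

and we write $\hat\mu=X\hat\beta$. Group $j$ is *false* if $\beta_j=0$ and $\hat\beta_j\ne0$.

Huang, Breheny and Ma (2012) made the case for choosing $q$ concave in the group norms. The group LASSO of Yuan and Lin (2006) predicts well, but it needs an irrepresentable condition to select correctly. They showed that the group version of the minimax concave penalty (MCP; Zhang, 2010) has the oracle property under a sparse Riesz condition instead. They expected the group LASSO to recruit false groups to compensate for its shrinkage. They also called for a study of its false positive rate and of data-driven tuning.

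This argument concerns one convex penalty. There are many others, and the same review recommends adapting the penalty to the design within each group. A convex penalty adapted to the whole design might therefore be hoped to make concavity unnecessary. We show that it cannot.

Most earlier work on selection fixes the penalty in advance. Zhao and Yu (2006) and Wainwright (2009) established the role of the irrepresentable condition for the LASSO, and Bach (2008) did so for the group LASSO. Lee, Sun and Taylor (2015) and Vaiter et al. (2015) gave analogous conditions for other convex penalties. Loh and Wainwright (2017) showed that concave penalties avoid such conditions. Leng, Lin and Wahba (2006) found a conflict between prediction and selection in tuning the LASSO, and Su, Bogdan and Candès (2017) quantified its false discoveries under linear sparsity.

Lower bounds for whole classes of penalties have mostly addressed estimation and prediction. Zhang, Wainwright and Jordan (2017) treated separable penalties on specially constructed designs. Celentano and Montanari (2022) and Tan, Yang and Rush (2026) treated classes of convex penalties on random designs with $n$ proportional to $p$. The closest work to ours is that of Bellec (2018), who introduced the large signal bias and the noise barrier of a convex estimator. We use both ideas. Our contribution is to bound this bias from below for all convex penalties at once, using only the requirement that they avoid false groups.

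Section 2 relates the least possible bias to the length of paths of successive projections onto submodels. Section 3 shows that these paths are exponentially long. Section 4 allows false groups and determines their worst-case number for Gaussian designs with small groups. All proofs are in the Appendix.

## 2. Convex Penalties and Projection Paths

### 2.1 The Selection Requirement

Let $V_j$ be the column space of $X_j$. For $S\subseteq\{1,\dots,J\}$, let $V_S=\sum_{j\in S}V_j$, and let $P_S$ be the orthogonal projection onto $V_S$. We write $P_j=P_{\{j\}}$. Fix $s\ge1$. We assume that, for some $0<c_*\le1$,

$$
\Bigl\|\sum_{j\in S}v_j\Bigr\|^2\ge c_*\sum_{j\in S}\|v_j\|^2\qquad\text{whenever } v_j\in V_j,\ |S|\le2s. \tag{2.1}
$$

When $X_j'X_j/n=I_{d_j}$, this is the lower half of the sparse Riesz condition.

A *convex estimator* is a measurable minimizer of (1.2), where $q:\mathbb R^p\to(-\infty,\infty]$ is proper and convex and the minimum is attained for every $y$. The penalty may depend in any way on $X$, $\sigma$ and $s$, but not on $y$.

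Let $\mathcal B(s,b)$ be the set of $\beta$ with at most $s$ nonzero groups, each satisfying $\|X_j\beta_j\|\ge b$. It includes $\beta=0$.

**Definition 2.1.** An estimator is *$(s,b)$-selective* if, for every $\beta\in\mathcal B(s,b)$, it has no false group with probability at least $3/4$.

This is a weak requirement. The number $b$ may be arbitrarily large, and missed groups are not counted. The group MCP meets it with no loss of accuracy. Let $\rho(t;\lambda,\gamma)=\lambda\int_0^t(1-x/(\gamma\lambda))_+\,dx$.

**Proposition 2.1.** *Assume (2.1). Let $q(\beta)=\sum_j\rho(\|X_j\beta_j\|;\lambda,\gamma)$ with $\gamma>1$ and $\lambda=5\sigma\sqrt n$, and let $b>3(s+1)\gamma\lambda/\sqrt{c_*}$. If $\beta\in\mathcal B(s,b)$ and $\|\varepsilon\|\le2\sigma\sqrt n$, then the global minimizer of (1.2) is the least squares estimator on the true groups.*

Theorem 4.2 of Huang, Breheny and Ma (2012) allows much smaller signals under the two-sided condition. We record this elementary version because it uses the same design condition as our lower bounds.

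### 2.2 Projection Paths

A *projection path* from $v$ is a sequence

$$
v_0=v,\qquad v_k=P_{S_k}v_{k-1},\quad k=1,\dots,N,
$$

with all $|S_k|\le s$ and $S_N=\emptyset$. Its length is $\sum_k\|v_{k-1}-v_k\|$. Let $\ell(v)$ be the supremum of these lengths.

Güntürk and Thao (2019) proved that, for any finite family of subspaces of $\mathbb R^n$, all trajectories of successive projections from $v$ have length at most a constant times $\|v\|$. Thus $\ell$ is finite. We need this fact only for part (b) below.

**Theorem 2.1.** *Assume (2.1), and put $R=sb+5\sigma\sqrt n$.*

*(a) Suppose a unit vector $\nu\in V_j$ has a projection path with $N$ steps and length $\ell_0$. Then, at $\mu=t\nu$ with $t>0$, every $(s,b)$-selective convex estimator satisfies*

$$
\nu'(\mu-\mathrm E\hat\mu)\ge\frac{\sigma\ell_0}{2}-\frac{(N+1)R^2}{2t}.
$$

*(b) Let $\lambda=\sigma\{2s\max_jd_j+3s\log(J+1)+5\}^{1/2}$. There is a norm $q$ whose estimator is $(s,0)$-selective and satisfies $\nu'(\mu-\mathrm E\hat\mu)\le\lambda\ell(\nu)$ for all $\mu$, all $j$ and all unit vectors $\nu\in V_j$.*

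The least large signal bias in direction $\nu$ therefore lies between $\sigma\ell(\nu)/2$ and $\lambda\ell(\nu)$. For orthogonal groups, $\ell(\nu)=1$, and the norm constructed in (b) is a group LASSO penalty.

Since $\hat\mu$ is a 1-Lipschitz function of $y$, the standard deviation of $\nu'\hat\mu$ is at most $\sigma$. A large bias in (a) thus gives a large prediction error with high probability.

## 3. Exponential Bias

### 3.1 General Designs

Define

$$
K=\lceil3+2\log_2(1/c_*)\rceil,\qquad \eta=c_*/\sqrt{2Kn}. \tag{3.1}
$$

**Theorem 3.1.** *Suppose (2.1) holds and $J\ge Kn$. There is a set $I$ of more than $J-Kn$ groups with the following property. Let $\nu$ be a unit vector in $V_j$ for some $j\in I$, and let $m\ge2$ and $L\ge0$ be integers with $mL<s$. Then, at $\mu=t\nu$, every $(s,b)$-selective convex estimator satisfies*

$$
\|\mathrm E\hat\mu-\mu\|\ge\frac\sigma4(m\eta)^L\qquad\text{for all } t\ge4m^LR^2/\sigma. \tag{3.2}
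$$

*In particular, for all sufficiently large $t$,*

$$
\|\mathrm E\hat\mu-\mu\|\ge\frac{\sigma}{11}\exp(\eta s/4). \tag{3.3}
$$

Fix $c_*$. Once $s$ exceeds a large multiple of $\sqrt n\log n$, every selective convex estimator has a larger worst-case prediction risk than $y$ itself. On the same design, the group MCP reproduces the oracle estimator for sufficiently large signals.

The signals in (3.2) need not be exponentially large. Suppose $s\ge n^{1/2+a}$ for some $a>0$, and $b/\sigma$ is polynomial in $n$. Take $L$ fixed and $m=\lfloor(s-1)/L\rfloor$. The bias is then at least of order $\sigma n^{aL}$, with $t/\sigma$ polynomial in $n$.

The scale $\sqrt n$ cannot be lowered in a statement about all designs. With singleton groups and pairwise correlations of order $n^{-1/2}$, the LASSO selects and predicts well when $s$ is a small multiple of $\sqrt n$ (Tropp, 2006).

The long paths arise as follows. When $J\ge Kn$, a vector in a typical group has correlation of order at least $n^{-1/2}$ with many other groups. Projecting it onto $m$ of them splits it into $m$ orthogonal pieces, each of relative size at least $\eta$. Each piece can be split again before it is removed. Every round multiplies the total length by at least $m\eta$, and there is room for about $s/m$ rounds.

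### 3.2 Data-Driven Penalty Levels

Tuning by cross validation or an information criterion takes us outside the class of convex estimators. For seminorm penalties, no tuning rule removes the exponential cost.

**Theorem 3.2.** *Suppose (2.1) holds and $J\ge Kn$. Let $q$ be a seminorm, and let $\hat\beta$ minimize $\frac12\|y-X\beta\|^2+\hat\lambda q(\beta)$. Here $\hat\lambda\in[0,\infty)$ may depend on $y$ and even on the true $\beta$. Suppose that, for every $\beta\in\mathcal B(s,b)$,*

$$
\mathrm P\bigl(\text{no group is false and }\|\hat\mu-\mu\|\le B\bigr)\ge3/4.
$$

*Then*

$$
B\ge\frac\sigma2\sqrt{\frac{c_*}{s}}\bigl(e^{\eta s/4-1}-1\bigr)-5\sigma\sqrt n .
$$

### 3.3 Gaussian Designs

Fix $\kappa>0$, and consider the following condition as $n\to\infty$.

**(G)** The entries of $X$ are independent $N(0,1)$ variables, all groups have size $d$, $J\ge n^{1+\kappa}$, and $n\ge C_0s(d+\log J)$ for a sufficiently large $C_0=C_0(\kappa)$.

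Under (G), the letters $c$ and $C$ denote positive constants that depend only on $\kappa$. Statements about estimators are conditional on $X$.

**Theorem 3.3.** *Under (G), with probability tending to one, (2.1) holds with $c_*=1/2$, and the conclusions of Theorems 3.1 and 3.2 hold with $I=\{1,\dots,J\}$ and*

$$
\eta=c\sqrt{(d+\log J)/n}.
$$

Within (G), a selective convex estimator whose worst-case bias is at most $\sigma$ times a fixed power of $n$ therefore needs

$$
n\gtrsim s^2(d+\log J)/\log^2n.
$$

Proposition 4.1 below shows that $n\gtrsim s^2(d+\log J)$ suffices. For the group MCP, $n\gtrsim s(d+\log J)$ suffices by Proposition 2.1.

### 3.4 Well-Conditioned Designs

On particular designs, the conflict appears at much smaller values of $s$.

**Theorem 3.4.** *Let $0<\delta<1$, and let $m\ge2$ and $L\ge1$ be integers. There is a design with singleton groups, $m^L\le n=p\le2m^L$, and all singular values of $X/\sqrt n$ in $[1-\delta,1+\delta]$, for which the following holds. Every $(mL,b)$-selective convex estimator satisfies*

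$$
\|\mathrm E\hat\mu-\mu\|\ge\frac\sigma4\Bigl(\frac{\delta\sqrt m}{2}\Bigr)^L
$$

*when $\mu$ is a sufficiently large multiple of the first column.*

Fix $\delta$ and let $m=L\to\infty$. Then $s=mL\le\log^2n$, and the squared bias is at least $\sigma^2n^{1-o(1)}$. This is nearly the risk of unpenalized least squares.

For this design, the group MCP criterion is strictly convex when $\gamma$ is large enough, as in Theorem 4.1 of Huang, Breheny and Ma (2012). The obstruction thus comes from convexity of the penalty and not from convexity of the criterion.

## 4. The Number of False Groups

We now insist on good prediction and ask how many false groups must be accepted. Let $S$ be the set of nonzero groups of $\beta$.

**Theorem 4.1.** *Assume (G) and $d\le\log J$. With probability tending to one, $X$ has the following property. Suppose a convex estimator and numbers $b<\infty$, $\Lambda\ge1$ and $k\ge0$ satisfy*

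$$
\mathrm P\bigl(\|\hat\mu-\mu\|^2\le\Lambda^2\sigma^2(|S|+1)\log J\ \text{ and at most $k$ groups are false}\bigr)\ge3/4 \tag{4.1}
$$

*for every $\beta\in\mathcal B(s,b)$. Then*

$$
k+1\ge c\,\Lambda^{-8}\,\frac{s^2\log J}{n}.
$$

The matching upper bound is a variant of known sparsity bounds for the group LASSO; see Wei and Huang (2010).

**Proposition 4.1.** *Assume (G), and let $q(\beta)=\lambda_0\sum_j\|X_j\beta_j\|$ with $\lambda_0=2\sigma(2d+6\log J)^{1/2}$. With probability tending to one, $X$ has the following property. For every $\beta$ with $|S|\le s$, with probability at least $1-1/J$, every minimizer of (1.2) has at most $Cs^2(d+\log J)/n$ false groups and satisfies*

$$
\|\hat\mu-\mu\|^2\le C\sigma^2|S|(d+\log J).
$$

So, under (G) with $d\le\log J$, the smallest attainable value of $k+1$ at the usual prediction rate is of order $1+s^2\log J/n$. No convex penalty improves on the group LASSO by more than a constant factor. When $n$ is of order $s\log J$ and $s$ is large, the false groups are comparable in number to the true ones in the worst case.

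## 5. Discussion

### 5.1 Scope of the Lower Bounds

The results cover the sparse group LASSO, overlapping group norms, sorted norms and any other convex penalty, including those built from $X$. They also apply to bi-level selection, since a method with no false variables has no false groups.

They do not apply to adaptive weights, thresholding or least squares refitting. They show that some such device, or a nonconvex penalty, is needed. The conflict also differs from the one found by Yang (2005), which is caused by small coefficients and affects every consistent selection rule.

### 5.2 Uniformity

Our guarantees are uniform over $\beta$ for a given design, as is the oracle property in Proposition 2.1. This is essential. For one signal chosen independently of a Gaussian design, the LASSO can select correctly with $n$ of order $s\log J$ (Wainwright, 2009). Our unfavorable signals depend on the design and have large coefficients of very different sizes.

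### 5.3 Open Questions

We do not know whether the exponent in Theorem 3.3 is sharp. By Theorem 2.1, this is a geometric question about $\ell$. The order of the number of false groups when $d\gg\log J$ also remains open.

## Appendix

We use two standard bounds. First, $\mathrm P(\chi^2_D>2D+3x)\le e^{-x}$ (Laurent and Massart, 2000). Second, the singular values of an $N\times M$ standard Gaussian matrix with $N\ge M$ lie within $\sqrt M+x$ of $\sqrt N$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001). Throughout, $u=u(y)=y-\hat\mu$ is the residual.

**Proof of Proposition 2.1.** At the oracle estimator, the criterion is at most

$$
Q_0=\tfrac12\|(I-P_S)\varepsilon\|^2+|S|\gamma\lambda^2/2<(|S|+1)\gamma\lambda^2/2.
$$

Take any coefficient vector with criterion at most $Q_0$. Let $v_j\in V_j$ be its fitted components, and put $T=\{j:\|v_j\|\ge\gamma\lambda\}$. Then $|T|\le|S|$. Since $\rho(t)\ge\lambda t/2$ for $t\le\gamma\lambda$, we have $\sum_{j\notin T}\|v_j\|\le(s+1)\gamma\lambda$. The norms of the residual and of $\varepsilon$ obey the same bound. Hence $\mu$ is within $3(s+1)\gamma\lambda<\sqrt{c_*}\,b$ of $V_T$, and (2.1) forces $T=S$.

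The criterion is then at least $Q_0+(\lambda/2-\|\varepsilon\|)\sum_{j\notin S}\|v_j\|$. So $v_j=0$ outside $S$, and the fit on $S$ must be the least squares fit. ∎

**Lemma A.1.** *For a convex estimator, let $\varphi(y)$ be the minimum of (1.2). For all $v,x,y\in\mathbb R^n$,*

$$
\varphi(v)-\varphi(x)\ge u(y)'(v-x)-\tfrac12\|x-y\|^2. \tag{A.1}
$$

*Proof.* The function $\varphi$ is finite, and it is convex as a partial minimum of a jointly convex function. Evaluating the criterion for data $x$ at $\hat\beta(y)$ gives

$$
\varphi(x)\le\varphi(y)+u(y)'(x-y)+\tfrac12\|x-y\|^2.
$$

Thus $u(y)$ is the only possible subgradient at $y$, and so $\varphi(v)\ge\varphi(y)+u(y)'(v-y)$. Subtract the two inequalities. ∎

We shall add (A.1) around closed cycles. This is the cyclic monotonicity of subgradients (Rockafellar, 1970).

**Lemma A.2.** *Suppose that for each $\beta\in\mathcal B(s,b)$ there is an event $\mathcal E_\beta$ of probability at least $3/4$ on which no group is false. Let $|S|\le s$, $x\in V_S$ and $h\perp V_S$. Then there are $\beta\in\mathcal B(s,b)$ supported in $S$ and $\varepsilon\in\mathcal E_\beta$ such that*

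$$
\|x-X\beta\|\le sb,\qquad\|\varepsilon\|\le5\sigma\sqrt n,\qquad u'h\ge\sigma\|h\|/2 .
$$

*Proof.* Obtain $X\beta$ by deleting the group components of $x$ whose norms are below $b$. On $\mathcal E_\beta$, both $\mu$ and $\hat\mu$ lie in $V_S$, so $u'h=\varepsilon'h$. Now $\mathrm P(\varepsilon'h\ge\sigma\|h\|/2)>0.3$ and $\mathrm P(\|\varepsilon\|>5\sigma\sqrt n)\le0.04$. Since $0.3>0.25+0.04$, a suitable $\varepsilon$ exists. ∎

**Proof of Theorem 2.1.** (a) Scale the path so that $v_0=t\nu$. Apply Lemma A.2 with $S=S_k$, $x=v_k$ and $h=v_{k-1}-v_k$. The resulting $y$ is within $R$ of $v_k$, so (A.1) gives

$$
\varphi(v_{k-1})-\varphi(v_k)\ge\sigma\|v_{k-1}-v_k\|/2-R^2/2 .
$$

Summing over $k$ yields $\varphi(t\nu)-\varphi(0)\ge\sigma t\ell_0/2-NR^2/2$.

Next apply (A.1) with $v=0$, $x=t\nu$ and $y=t\nu+\varepsilon$. For every $\varepsilon$,

$$
t\,u(y)'\nu\ge\varphi(t\nu)-\varphi(0)-\|\varepsilon\|^2/2.
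$$

Take expectations, and use $\mathrm Eu=\mu-\mathrm E\hat\mu$ and $n\sigma^2\le R^2$.

(b) For a fixed sequence of sets, the path length is a seminorm in $v$ that is at least $\|v\|$. Hence $\ell$ is a norm. Prepending one step to a path shows that

$$
\ell(v)\ge\|v-P_Sv\|+\ell(P_Sv),\qquad|S|\le s. \tag{A.2}
$$

Define

$$
q(\beta)=\lambda\min\Bigl\{\sum_{|T|\le s}\ell(X\beta^T):\ \beta=\sum_{|T|\le s}\beta^T,\ \beta^T\text{ supported in }T\Bigr\}.
$$

By (2.1), the minimum is attained and $q$ is a norm. Optimality of $\hat\beta$ gives $u'X\beta\le q(\beta)$ for all $\beta$. Hence $u'\nu\le\lambda\ell(\nu)$, which proves the bias bound.

Let $S$ be the true support. There are at most $(J+1)^s$ sets $T$. By the chi-square bound, with probability at least $3/4$ we have $\|(P_{S\cup T}-P_S)\varepsilon\|<\lambda$ for all of them.

On this event, take an optimal decomposition of $\hat\beta$. Put $h_T=(I-P_S)X\hat\beta^T$ and $h=\sum_Th_T$. Replace $\hat\beta$ by the vector supported in $S$ whose fit is $P_S\hat\mu$. By (A.2), the criterion decreases by at least

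$$
\tfrac12\|h\|^2+\sum_T(\lambda\|h_T\|-\varepsilon'h_T).
$$

Each $h_T$ lies in the range of $P_{S\cup T}-P_S$, so this is positive unless all $h_T=0$. By (2.1), every $\hat\beta^T$ is then supported in $S$. ∎

For $i\notin A$, write $W_{i|A}=(I-P_A)V_i=V_{A\cup\{i\}}\cap V_A^\perp$. Call a nonempty set $I$ of groups *$\theta$-linked* if it has the following property. Whenever $A\subset I$, $|A|<s$, $i\in I\setminus A$ and $\nu\in W_{i|A}$, some $k\in I\setminus(A\cup\{i\})$ satisfies $\|P_k\nu\|\ge\theta\|\nu\|$.

**Lemma A.3.** *Assume (2.1), let $I$ be $\theta$-linked, and put $\eta=\theta\sqrt{c_*}$. Let $m\ge2$ and $mL<s$. Every unit vector in $V_i$, $i\in I$, has a projection path that uses only subsets of $I$, has fewer than $2m^L$ steps, and has length at least $(m\eta)^L$. For a suitable choice of $m$ and $L$, this length is at least $e^{\eta s/4-1}$.*

*Proof.* We prove the following claim by induction on $L$. Let $A\subset I$ with $|A|+mL<s$, and let $i\in I\setminus A$, $\nu\in W_{i|A}$ and $a\in V_A$. Then $a+\nu$ can be carried to $a$ by $1+m+\dots+m^L$ projections of total length at least $(m\eta)^L\|\nu\|$. Each projection is onto some $V_S$ with $S\subset I$ and $|S|<s$.

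For $L=0$, project onto $V_A$.

For $L\ge1$, write $\nu=(I-P_A)x$ with $x\in V_i$, and set $A_0=A$. For $r=0,\dots,m-1$, let

$$
\nu_r=(I-P_{A_r})\nu=(I-P_{A_r})x\in W_{i|A_r}.
$$

By (2.1), $\|\nu_r\|\ge\sqrt{c_*}\|x\|\ge\sqrt{c_*}\|\nu\|$. Choose $k_r\in I\setminus(A_r\cup\{i\})$ with $\|P_{k_r}\nu_r\|\ge\theta\|\nu_r\|$, and set $A_{r+1}=A_r\cup\{k_r\}$. Then

$$
h_r=(P_{A_{r+1}}-P_{A_r})\nu=P_{A_{r+1}}\nu_r\in W_{k_r|A_r},\qquad\|h_r\|\ge\eta\|\nu\|. \tag{A.3}
$$

Projecting $a+\nu$ onto $V_{A_m}$ gives $a+h_0+\dots+h_{m-1}$. We have $a+h_0+\dots+h_{r-1}\in V_{A_r}$ and $|A_r|+m(L-1)<s$. The induction hypothesis therefore removes $h_{m-1},\dots,h_0$ in turn, with total length at least $(m\eta)^{L-1}\sum_r\|h_r\|$. This proves the claim.

Now take $A=\emptyset$, and note that $1+m+\dots+m^L<2m^L$. For the last assertion, take $m=\lceil e/\eta\rceil\le4/\eta$ and $L=\lfloor(s-1)/m\rfloor\ge s/m-1$. ∎

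The next lemma is a conditional form of the bound of Welch (1974). Its proof uses the determinant argument that bounds the eluder dimension of linear models (Russo and Van Roy, 2013).

**Lemma A.4.** *If (2.1) holds and $J\ge Kn$, then some set of more than $J-Kn$ groups is $\theta$-linked with $\theta^2=c_*/(2Kn)$.*

*Proof.* Start with all the groups. If the current set is nonempty and not $\theta$-linked, there are $A$, $i$ and a unit vector $\nu\in W_{i|A}$ such that $\|P_k\nu\|<\theta$ for every current group $k\ne i$. For $k\in A$, this holds because $P_k\nu=0$. By (2.1), some unit vector $x\in V_i$ has $\nu'x\ge\sqrt{c_*}$. Record $(\nu,x)$, delete group $i$, and repeat.

Suppose there are $N=Kn$ deletions, with records $(\nu_a,x_a)$ in order. Then $|\nu_a'x_r|<\theta$ for $r>a$. Let

$$
G_a=(c_*/2)I_n+\sum_{a<r\le N}x_rx_r'.
$$

We have $\nu_a'G_a\nu_a\le c_*/2+N\theta^2=c_*$. By the Cauchy–Schwarz inequality,

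$$
x_a'G_a^{-1}x_a\ge(\nu_a'x_a)^2/(\nu_a'G_a\nu_a)\ge1.
$$

Hence $\det G_{a-1}\ge2\det G_a$. Since $\det G_0\le(\operatorname{tr}G_0/n)^n$, we obtain

$$
2^{Kn}\le\det G_0/\det G_N\le(1+2K/c_*)^n.
$$

But (3.1) gives $c_*2^K\ge2^{(K+3)/2}>2K+1$, a contradiction. The process therefore stops after fewer than $Kn$ deletions. ∎

**Proof of Theorem 3.1.** Lemmas A.3 and A.4 give a path with $N+1\le2m^L$ and $\ell_0\ge\max\{1,(m\eta)^L\}$. For $t$ as in (3.2), the subtracted term in Theorem 2.1(a) is at most $\sigma/4\le\sigma\ell_0/4$. This proves (3.2). The last part of Lemma A.3 gives (3.3), because $4e<11$. ∎

**Proof of Theorem 3.2.** On the column space of $X$, define the seminorm $\Omega(v)=\inf\{q(\beta):X\beta=v\}$. The optimality conditions give

$$
u'v\le\hat\lambda\Omega(v)\ \text{ for all such }v,\qquad u'\hat\mu=\hat\lambda\Omega(\hat\mu). \tag{A.4}
$$

Put $B_1=B+5\sigma\sqrt n$. Let $|S|\le s$ and $0\ne x\in V_S$, and let $h\ne0$ be a vector in the column space with $h\perp V_S$. Apply Lemma A.2 to $tx$, using the event in the theorem. We obtain data for which

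$$
\|\hat\mu-tx\|\le B+sb,\qquad\|u\|\le B_1,\qquad u'h\ge\sigma\|h\|/2.
$$

By (A.4), $\hat\lambda>0$, $\hat\lambda\Omega(\hat\mu)\le B_1\|\hat\mu\|$, and

$$
\Omega(\hat\mu/t+h)-\Omega(\hat\mu/t)\ge\sigma\|h\|/(2\hat\lambda).
$$

Letting $t\to\infty$ yields

$$
\Omega(x+h)-\Omega(x)\ge\frac{\sigma}{2B_1}\,\frac{\Omega(x)}{\|x\|}\,\|h\|. \tag{A.5}
$$

In particular, $\Omega(P_Sv)\le\Omega(v)$ whenever $|S|\le s$.

Let $I$ be the set from Lemma A.4, and let $\nu$ minimize $\Omega$ over the unit vectors of $\bigcup_{j\in I}V_j$. At $\beta=0$, with positive probability $\hat\mu=0$ and $u'\nu=\varepsilon'\nu>0$. So $\Omega(\nu)>0$ by (A.4).

Let $x=\sum_{j\in S}x_j$ with $x_j\in V_j$, $S\subset I$ and $|S|\le s$. By (2.1),

$$
\|x\|^2=\sum_{j\in S}(P_jx)'x_j\le\sqrt{s/c_*}\,\|x\|\max_{j\in S}\|P_jx\|.
$$

Therefore $\Omega(x)\ge\max_{j\in S}\Omega(P_jx)\ge\sqrt{c_*/s}\,\Omega(\nu)\|x\|$.

Now sum (A.5) along the path from $\nu$ given by Lemma A.3. Stop before the first step that reaches zero, which has length at most one. This gives

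$$
\Omega(\nu)\ge\frac{\sigma}{2B_1}\sqrt{\frac{c_*}s}\,\Omega(\nu)\bigl(e^{\eta s/4-1}-1\bigr).
$$

Cancel $\Omega(\nu)$ to finish the proof. ∎

**Lemma A.5.** *Under (G), the following hold with probability tending to one, where $\delta_a=C\{a(d+\log J)/n\}^{1/2}$.*

*(i) If $|T|\le a\le3s$, then $\|X_T'X_T/n-I\|\le\delta_a/3$. Moreover, for $v_j,w_j\in V_j$,*

$$
\Bigl|\Bigl(\sum_Tv_j\Bigr)'\Bigl(\sum_Tw_j\Bigr)-\sum_Tv_j'w_j\Bigr|\le\delta_a\Bigl(\sum_T\|v_j\|^2\sum_T\|w_j\|^2\Bigr)^{1/2}. \tag{A.6}
$$

*(ii) $\|X'\xi\|^2\ge p/2$ for every unit vector $\xi$.*

*(iii) For every orthonormal pair $\xi_1,\xi_2\in\mathbb R^n$, at least $n$ groups $j$ satisfy*

$$
\|X_j'\xi_2\|^2+c\log J\le\|X_j'\xi_1\|^2\le C(d+\log J).
$$

*Proof.* The first part of (i) follows from the singular value bound with $x=2\sqrt{a\log J}$ and a union bound. Since $C_0$ is large, $\delta_{3s}$ is small. The ratio $\|\sum_Tv_j\|^2/\sum_T\|v_j\|^2$ then lies in $[1-\delta_a,1+\delta_a]$, which is equivalent to (A.6). In particular, $\|X_j\|^2\le2n$ for all $j$. Part (ii) follows from the singular value bound, because $p/n\to\infty$.

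For (iii), put $\kappa'=\kappa/(2+2\kappa)$ and fix a pair. The vectors $Z_1=X_j'\xi_1$ and $Z_2=X_j'\xi_2$ are independent standard Gaussian vectors in $\mathbb R^d$. Consider the event

$$
Z_{11}^2\ge\kappa'\log J,\quad Z_{21}^2\le1,\quad\sum_{r\ge2}(Z_{1r}^2-Z_{2r}^2)\ge0,\quad\|Z_1\|^2\le2d+3\log J.
$$

For large $J$, its probability is at least $\frac14\mathrm P(Z_{11}^2\ge\kappa'\log J)-J^{-1}\ge J^{-\kappa'}$.

These events are independent over $j$, and $J^{1-\kappa'}\ge n^{1+\kappa/2}$. By Chernoff's inequality, for large $n$ the probability that fewer than $n$ of them occur is at most $\exp(-n^{1+\kappa/2}/8)$. Take a union bound over an $n^{-2}$-net of orthonormal pairs, which can be chosen with $\exp\{O(n\log n)\}$ points. Passing from the net to an arbitrary pair changes each squared norm by at most $4/n$. ∎

**Proof of Theorem 3.3.** Inequality (A.6) gives (2.1) with $c_*=1/2$. Let $\nu\in W_{i|A}$ be a unit vector. We have $\|P_k\nu\|^2\ge\|X_k'\nu\|^2/(2n)$ for every $k$.

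By Lemma A.5(ii), some $k\ne i$ has

$$
\|P_k\nu\|^2\ge\{p/(4n)-1\}/J\ge d/(8n).
$$

By Lemma A.5(iii), some $k\ne i$ has $\|P_k\nu\|^2\ge c\log J/n$. Neither group belongs to $A$, because $\nu\perp V_A$.

The set of all groups is thus $\theta$-linked with $\theta^2=c(d+\log J)/n$. Use this in place of Lemma A.4 in the two preceding theorem proofs. ∎

**Proof of Theorem 3.4.** Index the rows and columns by the nodes of the complete $m$-ary tree of depth $L$, with the root first. Let $e_k$ be the coordinate vectors, and put $\omega=\delta/\sqrt m$. The columns of $X/\sqrt n$ are

$$
x_{\rm root}=e_{\rm root},\qquad x_k=e_k+\omega e_{{\rm parent}(k)}.
$$

Then $\|X/\sqrt n-I\|=\omega\sqrt m=\delta$, which gives the singular value bounds.

We repeat the induction in Lemma A.3. Take $k_0,\dots,k_{m-1}$ to be the children of $i$, and maintain the condition that $A$ contains no node of the subtree rooted at $i$. Under this condition, all vectors in $V_A$ vanish on that subtree. So $\nu\in W_{i|A}$ equals $\alpha e_i$ on the subtree for some $\alpha$, and the columns of the children of $i$ are orthogonal to $V_A$. Their Gram matrix is $I+\omega^2\mathbf 1\mathbf 1'$, and hence

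$$
P_{A_r}\nu=\frac{\alpha\omega}{1+r\omega^2}\,(x_{k_0}+\dots+x_{k_{r-1}}).
$$

Coordinate $k_r$ of the vector $h_r$ in (A.3) therefore has absolute value at least $|\alpha|\omega/2$. Also, $A_r$ contains no node of the subtree rooted at $k_r$.

The induction now runs with $|\alpha|$ in place of $\|\nu\|$ and $\omega/2$ in place of $\eta$. It gives a path from $e_{\rm root}$ of length at least $(m\omega/2)^L$, using sets of size at most $mL$. Apply Theorem 2.1(a). ∎

Two consequences of (A.6) are used below. If $A$ and $A'$ are disjoint and $|A\cup A'|\le a\le3s$, then

$$
\|P_AP_{A'}\|\le2\delta_a,\qquad\|P_Az\|^2\le2\sum_{j\in A}\|P_jz\|^2\quad\text{for all }z\in\mathbb R^n. \tag{A.7}
$$

**Proof of Theorem 4.1.** Work on the event of Lemma A.5, with $n$ large. Take $\sigma=1$ and put $\lambda=\sqrt{\log J}$. Let $\tau=c_0/\Lambda$ for a small constant $c_0$, and set

$$
m=\lfloor\tau^2s\rfloor,\qquad\Gamma=m\lambda/\sqrt n,\qquad r=\lfloor\tau^2\Gamma^2\rfloor,\qquad\delta=\delta_{3m}.
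$$

If $m=0$, then $s^2\log J/n\le s<\tau^{-2}$, and the conclusion is trivial. Otherwise $m\ge\tau^2s/2$, and it suffices to prove that $k+1>\tau^4\Gamma^2/2$. Suppose this fails. Then

$$
1\le r\le\Gamma^2\le m,\qquad k\le\tau^2r,\qquad\delta\le C\tau,\qquad\delta\sqrt m\le C\Gamma. \tag{A.8}
$$

For any $\beta\in\mathcal B(s,b)$ and any fixed vector $h$, some $\varepsilon$ in the event (4.1) also satisfies

$$
\sqrt n/2\le\|\varepsilon\|\le2\sqrt n,\qquad|\varepsilon'h|\le2\|h\|,\qquad\max_j\|P_j\varepsilon\|\le3\lambda.
$$

Indeed, these additional conditions fail with probability at most $0.05+o(1)$. Call such an $\varepsilon$ *typical* for $(X\beta,h)$.

*Step 1: a bound on all residuals.* Fix $y$ and a unit vector $v\in V_j$. For $t\ge b$, let $\varepsilon$ be typical for $(tv,v)$. Applying (A.1) in both directions between $0$ and $tv$ gives

$$
u(y)'v\le u(tv+\varepsilon)'v+\frac{\|y\|^2+4n}{2t}\le2+\sqrt2\Lambda\lambda+\frac{\|y\|^2+4n}{2t}.
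$$

Letting $t\to\infty$, we obtain

$$
\|P_ju(y)\|\le2\Lambda\lambda\qquad\text{for all }y\text{ and }j. \tag{A.9}
$$

*Step 2: the signals.* Let $\varepsilon_0$ be typical for $(0,0)$, and put $u_0=u(\varepsilon_0)$. Choose a set $D$ of $r$ groups and unit vectors $a_j\in V_j$ for $j\in D$. Let $\nu=r^{-1/2}\sum_Da_j$, with the overall sign chosen so that $\varepsilon_0'\nu\ge0$. By (A.6), $1/2\le\|\nu\|\le2$.

There is an orthonormal pair $\xi_1,\xi_2$ such that

$$
\varepsilon_0/\|\varepsilon_0\|=\alpha_1\xi_1+\alpha_2\xi_2,\qquad\nu/\|\nu\|=\alpha_1\xi_1-\alpha_2\xi_2,\qquad\alpha_1^2\ge\tfrac12\ge\alpha_2^2.
$$

Let $E$ consist of $m$ groups outside $D$ that satisfy Lemma A.5(iii) for this pair. For $j\in E$,

$$
(X_j'\varepsilon_0)'(X_j'\nu)\ge c\lambda^2\|\varepsilon_0\|\|\nu\|,\qquad\|X_j'\varepsilon_0\|\le C\lambda\|\varepsilon_0\|,\qquad\|X_j'\nu\|\le C\lambda\|\nu\|.
$$

Put $x=P_E\nu$. Since $\|n(X_E'X_E)^{-1}-I\|\le\delta$, we have, for $c_0$ small,

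$$
\varepsilon_0'x\ge\|\varepsilon_0\|\|\nu\|(c-C\delta)m\lambda^2/n\ge c_1\lambda\Gamma,
$$

where $c_1$ depends only on $\kappa$. By (4.1), $\|u_0-\varepsilon_0\|\le\Lambda\lambda$. Hence

$$
u_0'x\ge c_1\lambda\Gamma-2\Lambda\lambda. \tag{A.10}
$$

*Step 3: the effect of the false groups.* Obtain a signal $\mu_1$ from $tx$ by deleting the group components with norm below $b$. Let $\varepsilon_1$ be typical for $(\mu_1,\nu-x)$, and write

$$
u_1=u(\mu_1+\varepsilon_1)=\varepsilon_1+w.
$$

Then $\|w\|\le\Lambda\lambda\sqrt{m+1}$. Also $w=w_E+w_F$ with $w_E\in V_E$ and $w_F\in V_F$, where $F\cap E=\emptyset$ and $|F|\le k$.

By (A.9), $\|P_jw\|\le5\Lambda\lambda$ for all $j$. By (A.6), $\|w_E\|\le2\|w\|$. So (A.7) and (A.8) give

$$
\|w_F\|\le\|P_Fw\|+\|P_Fw_E\|\le C\Lambda\lambda(\sqrt k+\delta\sqrt m)\le C\Lambda\lambda\Gamma.
$$

Split $\nu$ into its parts on $D\cap F$ and $D\setminus F$. Then (A.6) and (A.7) give

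$$
\|P_F(\nu-x)\|\le C(\sqrt{k/r}+\delta)\le C\tau.
$$

Since $w_E\perp\nu-x$, it follows that

$$
|u_1'(\nu-x)|\le4+C\Lambda\lambda\Gamma\tau. \tag{A.11}
$$

*Step 4: the cycle.* Let $u_2=u(t\nu)$. By (A.9), $u_2'\nu\le2\Lambda\lambda\sqrt r$. Add (A.1) around the cycle $0\to tx\to t\nu\to0$, using the residuals $u_0$, $u_1$ and $u_2$ in turn. The quadratic terms are bounded uniformly in $t$. For large $t$, we therefore have

$$
u_0'x+u_1'(\nu-x)-u_2'\nu\le1.
$$

Combine this with (A.10), (A.11) and $1\le\sqrt r\le\tau\Gamma$. We obtain

$$
c_1\lambda\Gamma\le C\Lambda\tau\lambda\Gamma=Cc_0\lambda\Gamma,
$$

which is false when $c_0$ is small enough. ∎

**Proof of Proposition 4.1.** With probability at least $1-1/J$, we have $\max_j\|P_j\varepsilon\|\le\lambda_0/2$. Put $\delta=\delta_{2s}$. Since $C_0$ is large, $36\delta^2\le1/3$.

Let $F$ be disjoint from $S$ with $|F|\le s$. Consider a fit $\hat\mu=\sum_{S\cup F}\hat v_j$, with $\hat v_j\in V_j$, whose residual satisfies:

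- $\|P_ju\|\le\lambda_0$ for $j\in S$;
- $P_ju=\lambda_0z_j$ with $\|z_j\|=1$ and $z_j'\hat v_j\ge0$ for $j\in F$.

Let $w=\mu-\hat\mu=u-\varepsilon$. By (A.7), $\|w\|^2\le\frac92\lambda_0^2(|S|+|F|)$. The components of $w$ on $F$ are $-\hat v_j$, so (A.6) gives

$$
\lambda_0|F|/2\le w'\sum_Fz_j\le\sqrt2\,\delta\|w\|\sqrt{|F|}.
$$

Hence $|F|\le36\delta^2(|S|+|F|)$, and so

$$
|F|\le54\delta^2|S|\le|S|/2<s. \tag{A.12}
$$

Now minimize the criterion over vectors with at most $s$ nonzero groups outside $S$. The minimizer satisfies the two conditions above, with $F$ its set of false groups. By (A.12), it has fewer than $s$ such groups, so any one group can be varied freely. It therefore satisfies all the Karush–Kuhn–Tucker conditions and is a global minimizer. The bound on $\|w\|$ gives the prediction bound.

All minimizers share the residual $u$, so their false groups lie in $F^*=\{j\notin S:\|P_ju\|=\lambda_0\}$. If $|F^*|\ge s$, we could enlarge $F$ within $F^*$ to size $s$, contradicting (A.12). Thus (A.12) applies to $F^*$, and $|F^*|\le Cs^2(d+\log J)/n$. ∎
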